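# Integrating Graphical Models of Any Fixed Rank in Deterministic Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic fully polynomial time approximation scheme for the integral over $[0,1]^n$ of a product of positive potentials, each depending on at most $r$ variables. Suppose each variable occurs in at most $\Delta$ potentials. It suffices that changing one variable changes a potential by a factor of at most $1+2(1-\delta)/(\Delta\sqrt{r-1})$. The exponent of the running time depends only on $r$ and $\delta$, and not on the degree or on the Lipschitz constant of the potentials. This proves, on a much larger class of functions, the conjecture of Gamarnik and Smedira that their quasi-polynomial algorithm can be made polynomial. On graphs we allow every factor below $\Delta/(\Delta-2)$, which is optimal unless NP = RP. For $\Delta=3$ this replaces their factor $1.0479$ by $3$. A refined form of our hypergraph condition has the optimal constant for $r=2$, for $r=4$, and asymptotically as $r\to\infty$, unless P = NP.

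## 1 Introduction

This paper concerns deterministic algorithms for the integral of a function $f:[0,1]^n\to\mathbb R_{>0}$ that factors over the edges of a hypergraph. Such an integral is the partition function of a graphical model with continuous spins. We ask for relative error $\varepsilon$ in time polynomial in the size of the hypergraph and in $1/\varepsilon$. Throughout, $\Delta$ is the maximum degree and $r$ bounds the size of an edge. We call $r$ the rank.

For discrete spins there are two classical deterministic methods. One is correlation decay [BG08, Wei06]. The other is Barvinok's interpolation [Bar16], which Patel and Regts [PR17] made polynomial on bounded degree graphs. Both sum over the spin assignments of structures of logarithmic size. With $N$ spins this costs $N^{\Theta(\log n)}$, and an accurate Riemann sum needs $N$ to be a power of $n$. For integration, both methods therefore give quasi-polynomial time.

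Gamarnik and Smedira [GS24] used correlation decay to approximate the integral in time $n^{O(\log n)}$. They assume that the degree, the maximum number $\eta$ of neighbors of a vertex, and the gradients of the potentials are bounded. They also assume that the largest and smallest values of each potential differ by a factor below $1+\log(1+1/\eta)/(2\Delta)$. They conjectured that polynomial time is possible.

Barvinok [Bar24] enlarged the range to $\exp(1/(3\Delta\sqrt{r-1}))$. He imposes this bound only on changes of a single variable, and he allows complex potentials. He notes that the technique of [PR17] gives polynomial time for finite spin spaces when $r$ and $\Delta$ are fixed. The enumeration in that technique has an exponent growing with $\log N$, so on Riemann sums it remains quasi-polynomial. The algorithms for Gaussian and exponential integrals in [Bar26a] are quasi-polynomial as well.

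More is known for pairwise interactions. Chen, Feng, Guo, Zhang and Zou [CFGZZ24] derived approximation schemes from coupling independence. Li and Yang [LY26] treated positive interaction matrices in a range that includes every factor below $\Delta/(\Delta-2)$. In both works the exponent depends on the number of spins and on the degree or growth rate of the graph.

The work closest to ours is that of Yin and Zhang [YZ26]. They introduced a compression method that handles pairwise systems of any degree in time polynomial in $n$, $N$ and $1/\varepsilon$, under a high temperature condition with constant $1/100$. Applied to Riemann sums, it gives polynomial time on graphs whose potentials vary by a factor $\kappa$ with $\Delta(1-1/\kappa)\le 1/100$. By analytic continuation they also reach the uniqueness threshold for the hard-core and zero-field Ising models.

We obtain polynomial time for every fixed rank, with no bound on the degree, in a range whose constant is optimal or asymptotically optimal. The table gives the limiting factor when $\Delta=3$.

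| | Graphs | Rank 3 | Time for the integral |
|---|---|---|---|
| [GS24] | 1.0479 | 1.0257 | quasi-polynomial |
| [Bar24] | 1.1175 | 1.0817 | quasi-polynomial |
| [YZ26, Theorem 3] | 1.0033 | not covered | polynomial |
| Theorem 1 | 3 | 19/11 | polynomial |

Our overall plan follows [YZ26]: obtain local information by compression, then continue it analytically. Their compression uses inner products that dynamic programming computes exactly, because the interactions are pairwise. At higher rank those inner products are themselves high-dimensional sums. Our main observation is that they are sums of the same kind with arity smaller by one, and that additive estimates of them suffice. This gives a polynomial time additive approximation for the expectation of any product of functions bounded by one and of fixed arity (Theorem 10). Lowering arity by Cauchy–Schwarz is familiar from multiparty communication complexity [BNS92]. Here it is the recursive step of an algorithm.

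The second ingredient is a zero-free region whose width does not depend on the degree or on $N$. Its proof uses the edge-by-edge induction of [Bar24]. As in [LSS19], we work near the real axis; see also [SS26]. We lose no constant factor in the induction, because we compare two Gibbs measures through a martingale under their average. Martingale estimates are used for a related purpose in [Bar26b].

Some questions remain open. We do not treat the threshold itself, and our exponent is very large. For ranks other than $2$ and $4$ our upper and lower bounds on the constant need not agree; at rank $3$ they differ by a factor of at most $135/128$. For $r\ge3$, optimality refers to the single-variable condition of [Bar24]. We do not determine the best dependence on $r$ when the ratio of the maximum to the minimum of a potential is bounded instead.

Section 2 states the results, and Section 3 collects preliminary facts. Section 4 proves the absence of zeros, and Section 5 gives the algorithm for finite spin spaces. Section 6 passes to integrals and proves the main theorem. Section 7 proves the hardness results.

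## 2 Model and the results

Let $G=(V,E)$ be a hypergraph with $n$ vertices and $m$ edges, each of size between $1$ and $r$. Repeated edges are allowed. Given potentials $\Phi_e:[0,1]^e\to\mathbb R_{>0}$, put
$$f(y)=\prod_{e\in E}\Phi_e(y_e),\qquad I(f)=\int_{[0,1]^V}f(y)\,dy. \tag{1}$$
Other rectangular domains reduce to this one by scaling.

Let $\kappa_e$ be the supremum of $\Phi_e(y)/\Phi_e(y')$ over points $y,y'$ that differ in at most one coordinate. In particular $\kappa_e\le\sup\Phi_e/\inf\Phi_e$.

Let $\rho_d$ be the supremum of $\mathbb E|S_d|$ over real martingales $0=S_0,S_1,\dots,S_d$ on finite probability spaces such that, given the past, each increment lies in an interval of length $2$. The sequence $\rho_d$ is nondecreasing and $\rho_0=0$. Lemma 3 shows that $\rho_1=1$ and $\rho_d\le\sqrt d$. Define
$$t_e=\frac{\kappa_e-1}{\kappa_e+1},\qquad \theta_e=\rho_{|e|-1}\,t_e .$$
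Our assumption is that, for some $\delta\in(0,1)$,
$$\sum_{e\ni v}\theta_e\le1-\delta\qquad\text{for every }v\in V. \tag{2}$$
When $r=2$ we may assume the following weaker condition instead:
$$\theta_e\le 1-\delta\quad\text{and}\quad\sum_{e'\ni v,\ e'\ne e}\theta_{e'}\le1-\delta\qquad\text{whenever }|e|=2\text{ and }v\in e. \tag{3}$$
Neither condition restricts the potentials of one variable.

**Theorem 1 (Main Result).** Fix $r\ge2$ and $\delta\in(0,1)$. Suppose that (2) holds, or that $r=2$ and (3) holds. Suppose also that every $\log\Phi_e$ is $k$-Lipschitz in the Euclidean norm, where $k\ge1$ is part of the input. There is a deterministic algorithm which, given $\varepsilon\in(0,1/2]$, returns $\tilde I$ with
$$\left|\frac{\tilde I}{I(f)}-1\right|\le\varepsilon$$
in time $\big((n+m)k/\varepsilon\big)^{C}$, where $C$ depends only on $r$ and $\delta$.

Time counts arithmetic operations, comparisons, and evaluations of the potentials.

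Suppose that $\kappa_e\le\kappa$ for all $e$. Then (2) holds if $\kappa\le1+2(1-\delta)/(\Delta\sqrt{r-1})$. On graphs with $\Delta\ge3$, condition (3) holds for some $\delta>0$ if $\kappa<\Delta/(\Delta-2)$.

The hypotheses of [GS24, Theorem 1] give $t_e\le1/(4\eta\Delta)$ and $|e|-1\le\eta$, so they imply (2) with $\delta=3/4$. Their gradient bound makes $\log\Phi_e$ $k$-Lipschitz. Theorem 1 with $\varepsilon=1/n$ therefore proves their conjecture on the running time.

To state the converse, put $j=\lfloor r/2\rfloor$ and
$$\sigma_{r-1}=4(r-1)\binom{r-2}{j-1}\Big(\frac jr\Big)^{j}\Big(1-\frac jr\Big)^{r-j},\qquad T_r=\frac{\rho_{r-1}}{\sigma_{r-1}}. \tag{4}$$
We have $\sigma_1=1$, $\sigma_2=32/27$ and $\sigma_3=3/2$. Stirling's formula gives $\sigma_d\sim\sqrt{2d/\pi}$. By Lemma 3, it follows that $T_2=T_4=1$, that $T_3\le135/128$, and that $T_r\to1$.

**Theorem 2 (Hardness).** The following statements hold for continuously differentiable potentials given explicitly as piecewise polynomials with rational coefficients.

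(a) Fix $\Delta\ge3$ and $\kappa>\Delta/(\Delta-2)$. Consider graphs of maximum degree $\Delta$ with potentials taking values in $[1,\kappa]$. Unless NP = RP, no randomized algorithm approximates $I(f)$ to relative error $\varepsilon$ in time polynomial in $n$, $k$ and $1/\varepsilon$.

(b) Fix $r\ge2$ and $T>T_r$. There are constants $\Delta,k,c>0$ for which it is NP-hard to approximate $I(f)$ within a factor $\exp(cn)$ on instances of rank at most $r$ and degree at most $\Delta$, with every $\log\Phi_e$ $k$-Lipschitz and with $\sum_{e\ni v}\theta_e\le T$ for all $v$.

Most of the work takes place in a *discrete model*. It consists of a set $\Omega$ of $N$ spins, a positive product probability measure $\pi$ on $\Omega^V$, and real functions $h_e$ on $\Omega^e$, where $2\le|e|\le r$. Its partition polynomial is
$$Z(z)=\mathbb E_\pi\prod_{e\in E}\big(1+z\,h_e(x_e)\big). \tag{5}$$
We call the model *admissible* if three conditions hold:

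- $\min h_e=0$ for every $e$;
- changing one coordinate changes $1+h_e$ by a factor of at most $\kappa_e$;
- the numbers $\kappa_e$ satisfy (2), or $r=2$ and they satisfy (3).

## 3 Preliminary Results

**Lemma 3.** For $d\ge1$ we have $\rho_d\le\min\{\sqrt d,(d+3)/4\}$. Moreover $\rho_1=1$, $\rho_3=3/2$, and $\rho_d\sim\sqrt{2d/\pi}$.

*Proof.* Given the past, an increment $D$ has mean zero, variance at most $1$, and modulus at most $2$. Hence $\mathbb ES_d^2\le d$ and $\rho_d\le\sqrt d$.

We claim that $\mathbb E|x+D|\le1+x^2/4$ for real $x$. Say $x+D$ lies in $[c-1,c+1]$. If $|c|\ge1$, the expectation equals $|x|\le 1+x^2/4$. If $|c|<1$, then $|y|\le1+c(y-c)$ on that interval, so the expectation is at most $1+c(x-c)\le1+x^2/4$. Applying the claim to the last increment gives $\rho_d\le1+(d-1)/4$.

For $s\ge1$ let $u_s(x)=\mathbb E|x+\sqrt s\,\mathcal N|$, where $\mathcal N$ is a standard Gaussian. The function $u_s''$ is twice a Gaussian density of variance $s$. Thus $u_s''\ge0$ and $|u_s'''|\le1/s$. Taylor's formula, applied to $D$ and to $\mathcal N$, gives
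$$\mathbb E u_s(x+D)\le u_s(x)+\tfrac12u_s''(x)+O(1/s)=u_{s+1}(x)+O(1/s).$$
Start from $|S_d|\le u_1(S_d)$ and remove the increments in reverse order. This gives $\rho_d\le\sqrt{2(d+1)/\pi}+O(\log(d+1))$. The simple random walk supplies all the lower bounds. ∎

In an admissible model we have $t_e\le\theta_e\le1-\delta$. Hence $\kappa_e+1=2/(1-t_e)\le2/\delta$ and $\kappa_e-1\le2\theta_e/\delta$. Also $h_e\le\kappa_e^r-1\le r\kappa_e^{r-1}(\kappa_e-1)$. We obtain
$$0\le h_e\le A\theta_e\quad\text{with }A=r(2/\delta)^r,\qquad\text{and}\qquad\sum_{e\ni v}\theta_e\le2. \tag{6}$$

The rest of this section applies to any discrete model. A *polymer* is a nonempty connected set $\gamma$ of edges. Let $V(\gamma)$ be the union of its edges, and let $w(\gamma)=\mathbb E_\pi\prod_{e\in\gamma}h_e$. For $U\subseteq V$, let $Z_U$ be the polynomial (5) formed from the edges contained in $U$. When $V(\gamma)\subseteq U$, define the formal power series
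$$K(U,\gamma)=z^{|\gamma|}w(\gamma)\,\frac{Z_{U\setminus V(\gamma)}}{Z_U}.$$
The following recursion is a form of the equations of Gruber and Kunz [GK71].

**Proposition 4.** We have
$$\frac{zZ'(z)}{Z(z)}=\sum_\gamma|\gamma|\,K(V,\gamma). \tag{7}$$
If $u_1,\dots,u_q$ lists $V(\gamma)$, possibly with repetitions, and $U_s=U\setminus\{u_1,\dots,u_{s-1}\}$, then
$$K(U,\gamma)=z^{|\gamma|}w(\gamma)\prod_{s=1}^{q}\Big(1-\sum_{\gamma':\ u_s\in V(\gamma')\subseteq U_s}K(U_s,\gamma')\Big). \tag{8}$$

*Proof.* Expand the product defining $Z_U$ and split each set of edges into components. Since $\pi$ is a product measure, $Z_U$ is the sum of $\prod z^{|\gamma|}w(\gamma)$ over all families of vertex-disjoint polymers inside $U$. Differentiation gives (7).

Sort the families by the polymer, if any, that covers a vertex $u$. This gives
$$\frac{Z_{U\setminus\{u\}}}{Z_U}=1-\sum_{\gamma':\ u\in V(\gamma')\subseteq U}K(U,\gamma'),$$
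which is also true when $u\notin U$. Multiplying these identities for the pairs $(U_s,u_s)$ gives (8). ∎

We will describe polymers by conditions that each involve at most two edges. Fix total orders on $V$ and $E$. Write each edge as an $r$-tuple of its vertices, repeating a vertex if necessary.

A *pattern* of length $\ell\geq 1$ is an integer sequence $0=s_1\le\dots\le s_\ell$ with $s_i\le r(i-1)$. Given a vertex $v$ and edges $e_1,\dots,e_\ell$, put $u_0=v$ and let $u_1,\dots,u_{r\ell}$ be the concatenation of the tuples of these edges. The edges *fit the pattern at $v$* if the following hold for all $i$.

- (L1) $u_{s_i}\in e_i$.
- (L2) $u_s\notin e_i$ for $0\le s<s_i$.
- (L3) $e_i<e_{i+1}$ whenever $s_i=s_{i+1}$.

**Lemma 5.** Consider pairs consisting of a pattern of length $\ell$ and a sequence that fits it at $v$. The map sending such a pair to $\{e_1,\dots,e_\ell\}$ is a bijection onto the polymers with $\ell$ edges that cover $v$.

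*Proof.* Give an edge $e$ the key $(s,e)$, where $s$ is the first index with $u_s\in e$. The conditions say that $e_i$ has key $(s_i,e_i)$ and that these keys strictly increase lexicographically. So the edges are distinct. Each of them contains $v$ or meets an earlier one, so they form a polymer covering $v$.

It also follows that $e_i$ is the edge of least key among the unlisted edges of the polymer that meet $\{u_0,\dots,u_{r(i-1)}\}$. Hence the polymer determines the sequence and the pattern. Conversely, apply this greedy rule to any polymer covering $v$. By connectivity it lists every edge. The keys increase, because newly appended vertices receive larger indices than all earlier ones. ∎

## 4 Absence of Zeros

### 4.1 Comparing two measures

**Lemma 6.** Let $\mu,\mu'$ be positive probability measures on a finite set, and suppose that $\log(\mu'/\mu)$ lies in an interval of length $2\log\kappa$. Let $X_0,\dots,X_d$ be a complex martingale under $\bar\mu=(\mu+\mu')/2$, with $X_0$ constant. Suppose that, given the past, any two possible values of $X_i$ differ by at most $L$. Then
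$$|\mathbb E_{\mu'}X_d-\mathbb E_\mu X_d|\le\rho_d\,\frac{\kappa-1}{\kappa+1}\,L.$$

*Proof.* Put $t=(\kappa-1)/(\kappa+1)=\tanh(\frac12\log\kappa)$ and
$$q=\frac{\mu'-\mu}{\bar\mu}=2\tanh\Big(\tfrac12\log\frac{\mu'}{\mu}\Big).$$
For $a\ge b$ we have $\tanh a-\tanh b\le2\tanh\frac{a-b}2$. Thus $q$ lies in an interval of length $4t$, and $|q-c|\le2t$ for some real constant $c$. Since $\mathbb E_{\bar\mu}q=0$ and $\mathbb E_{\bar\mu}X_d=X_0$,
$$\mathbb E_{\mu'}X_d-\mathbb E_\mu X_d=\mathbb E_{\bar\mu}\big[(q-c)(X_d-X_0)\big].$$
Multiply the martingale by a complex number of modulus one so that this quantity is real and nonnegative. It is then at most $2t\,\mathbb E_{\bar\mu}|\operatorname{Re}(X_d-X_0)|$. By the definition of $\rho_d$, the last expectation is at most $\rho_dL/2$. ∎

### 4.2 The induction

Fix an admissible model, and put
$$\tau=\frac{\delta}{100r},\qquad\alpha=\frac{\delta\tau}{100}.$$
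A *system on $U\subseteq V$* assigns to each $e\in E$ two functions on $\Omega^{e\cap U}$:

- a positive function $\Psi_e$ that changes by a factor of at most $\kappa_e$ when one coordinate changes;
- a complex function $g_e$ with $|g_e|\le\alpha\theta_e$.

If $e\cap U=\emptyset$, both are constants. The Gibbs measure of the system on $\Omega^U$ and its *value* are
$$\mu\propto\prod_{u\in U}\pi_u\prod_e\Psi_e,\qquad Y=\mathbb E_\mu\exp\Big(\sum_eg_e\Big).$$
Two systems on $U$ are *adjacent at $e$* if $e\not\subseteq U$, they agree on all other edges, and $\kappa_e^{-1}\le\Psi'_e/\Psi_e\le\kappa_e$. Two nonzero complex numbers are *$s$-close* if their ratio is $\exp(\zeta)$ for some $|\zeta|\le s$.

**Proposition 7.** For every $U\subseteq V$:

(i) every system on $U$ has nonzero value;

(ii) the values of two systems on $U$ that are adjacent at $e$ are $\tau\theta_e$-close.

*Proof.* If $e\cap U=\emptyset$, then $Y'=\exp(g'_e-g_e)Y$. Since $2\alpha\le\tau$, statement (ii) for such an edge follows from (i). This settles $U=\emptyset$. Now let $U\ne\emptyset$, and assume both statements for all proper subsets of $U$.

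*Pinning.* Take a system on $U$, a nonempty set $W\subseteq U$, and $\sigma\in\Omega^W$. Substituting $\sigma$ gives a system on $U\setminus W$ with value
$$Y(\sigma)=\mathbb E_\mu\Big[\exp\Big(\sum_eg_e\Big)\,\Big|\,x_W=\sigma\Big]\neq 0.$$
Suppose $\sigma$ and $\sigma'$ differ only at $u$. Pass from one pinned system to the other by replacing the data of the edges through $u$, one edge at a time. Each step joins two adjacent systems on $U\setminus W$. By induction,
$$Y(\sigma)\text{ and }Y(\sigma')\text{ are }\Big(\tau\sum_{e'\ni u}\theta_{e'}\Big)\text{-close}. \tag{9}$$
An edge $e'$ that has $g_{e'}\equiv0$ and no vertex in $U\setminus W$ does not affect the value. Such an edge may be omitted from the sum.

*Proof of (i).* Take $W=\{u\}$. By (6) and (9), the numbers $Y(\sigma)$ are pairwise $2\tau$-close. After division by one of them, they all lie within $\exp(2\tau)-1<1$ of $1$. Their average $Y$ is therefore nonzero.

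*Proof of (ii).* Let $e\cap U=\{u_1,\dots,u_d\}$, where $1\le d\le|e|-1$. Let $\mu,\mu'$ be the two Gibbs measures. Their average $\bar\mu$ is obtained by placing a positive linear combination of $\Psi_e$ and $\Psi'_e$ on $e$. This combination again changes by a factor of at most $\kappa_e$ in each coordinate. So $\bar\mu$ is the Gibbs measure of a third system on $U$, in which we take the complex function on $e$ to be zero. Define
$$M_i=\mathbb E_{\bar\mu}\Big[\exp\Big(\sum_{e'\ne e}g_{e'}\Big)\,\Big|\,x_{u_1},\dots,x_{u_i}\Big],\qquad X_i=M_i/M_0 .$$
Here $M_0\ne0$ by (i).

Given $x_{u_1},\dots,x_{u_{i-1}}$, the possible values of $M_i$ are pairwise $(1-\delta)\tau$-close. Under (2), this is (9) for the third system. Under (3) we have $d=1$, and $e$ may be omitted from the sum in (9).

Since $M_{i-1}$ is an average of these values, $|M_{i-1}/M_i-1|\le\exp(\tau)-1$. Thus $M_{i-1}$ and $M_i$ are $2\tau$-close, and
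$$|X_i-1|\le\exp(2r\tau)-1\le0.03\,\delta. \tag{10}$$
Given the past, two values of $X_i$ therefore differ by at most
$$(1+0.03\delta)\big(\exp((1-\delta)\tau)-1\big)\le(1+0.03\delta)(1+\tau)(1-\delta)\tau\le(1-0.9\delta)\tau .$$
Lemma 6 applies with $\kappa=\kappa_e$, and gives
$$|\mathbb E_{\mu'}X_d-\mathbb E_\mu X_d|\le(1-0.9\delta)\tau\theta_e. \tag{11}$$

The three measures have the same conditional law given $x_{u_1},\dots,x_{u_d}$. Hence
$$Y/M_0=\mathbb E_\mu[\exp(g_e)X_d],\qquad Y'/M_0=\mathbb E_{\mu'}[\exp(g'_e)X_d].$$
Dropping the exponential changes either expectation by at most $2\alpha\theta_e$. So (10) and (11) give
$$|Y/M_0|\ge1-0.04\delta,\qquad|(Y'-Y)/M_0|\le(1-0.86\delta)\tau\theta_e .$$
It follows that $|Y'/Y-1|\le(1-\delta/2)\tau\theta_e$. Finally, $|\log(1+\zeta)|\le|\zeta|/(1-|\zeta|)$ and $\tau\theta_e\le\delta/2$, so $|\log(Y'/Y)|\le\tau\theta_e$. ∎

**Theorem 8 (Zero-Free Region).** In an admissible model, $Z(z)\ne0$ whenever $z$ is within distance $\alpha/(2A)$ of $[0,1]$.

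*Proof.* Write $z=s+\zeta$ with $s\in[0,1]$ and $|\zeta|\le\alpha/(2A)$. Put $\Psi_e=1+sh_e$ and $g_e=\log(1+\zeta h_e/\Psi_e)$. The function $\Psi_e$ is a convex combination of $1$ and $1+h_e$, so it obeys the bound $\kappa_e$. By (6), $|\zeta h_e/\Psi_e|\le\alpha\theta_e/2$, and so $|g_e|\le\alpha\theta_e$. These functions form a system on $V$. Its value $Y$ satisfies $Z(z)=Z(s)Y$, where $Z(s)>0$ and $Y\ne0$. ∎

## 5 The Approximation Algorithm

### 5.1 Expectations of bounded products

The next lemma is the greedy form of Maurey's sampling argument [Jon92]. Its use for deterministic counting is taken from [YZ26]. We need a version that tolerates errors in the inner products.

**Lemma 9.** Let $\psi_1,\dots,\psi_R$ have norm at most $1$ for a real positive semidefinite inner product. Let $\bar\psi=\sum_y\lambda(y)\psi_y$ for a given probability vector $\lambda$. Suppose each $\langle\psi_y,\psi_{y'}\rangle$ is given within $1/M$, where $M$ is a positive integer. In time polynomial in $R$ and $M$, one can find $y_1,\dots,y_M$ with
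$$\Big\|\frac1M\sum_{l=1}^M\psi_{y_l}-\bar\psi\Big\|\le\frac5{\sqrt M}.$$

*Proof.* The numbers $\langle\psi_y-\bar\psi,\psi_{y'}-\bar\psi\rangle$ are known within $4/M$. Suppose $y_1,\dots,y_j$ have been chosen, and put $S_j=\sum_{l\le j}(\psi_{y_l}-\bar\psi)$. Each number $\langle S_j,\psi_y-\bar\psi\rangle$ is then known within $4$, and their $\lambda$-average is zero. Choose $y_{j+1}$ to minimize the estimate. Its true value is at most $8$, so $\|S_{j+1}\|^2\le\|S_j\|^2+16+4$. Hence $\|S_M\|^2\le20M$. ∎

A *forest law* on a finite product $\mathcal X_1\times\dots\times\mathcal X_p$ is a distribution
$$\nu(x)=\prod_{i=1}^pP_i(x_i\mid x_{\mathrm{pa}(i)}),\qquad0\le\mathrm{pa}(i)<i .$$
Here the $P_i$ are transition matrices, and $x_0$ is a dummy coordinate taking values in a one-point set $\mathcal X_0$. Product measures are forest laws.

**Theorem 10 (Bounded Products).** Fix $d\ge1$. Let $\nu$ be a forest law with $|\mathcal X_i|\le Q$ for all $i$. Let $F_1,\dots,F_L$ be functions with values in $[-1,1]$, each given as a table on at most $d$ coordinates. For $\xi\in(0,1/2]$, a deterministic algorithm computes $\mathbb E_\nu\prod_lF_l$ within additive error $\xi$ in time $(pQL/\xi)^{O_d(1)}$.

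*Proof.* We use induction on $d$. For $d=1$, summing out $x_p,x_{p-1},\dots,x_1$ in this order computes the expectation exactly.

Let $d\ge2$ and $M=\lceil(5pQ/\xi)^2\rceil$. We construct laws $\nu_p=\nu,\nu_{p-1},\dots,\nu_0$ on the original product space. The law $\nu_i$ is described by a partition of $\{i+1,\dots,p\}$ into possibly empty sets $D_0,\dots,D_i$, and by tables
$$\mathcal T_t:\mathcal X_t\times[M]\to\prod_{u\in D_t}\mathcal X_u\qquad(0\le t\le i).$$
To sample from $\nu_i$, draw $X_0,\dots,X_i$ from their marginal under $\nu$. Independently draw $J_0,\dots,J_i$ uniformly from $[M]$, and set $X_{D_t}=\mathcal T_t(X_t,J_t)$. The pairs $(X_t,J_t)$ themselves have a forest law, with at most $QM$ values each. Every original coordinate is a function of a single pair.

We now pass from $\nu_i$ to $\nu_{i-1}$. Put $t=\mathrm{pa}(i)$ and $D=D_t\cup\{i\}\cup D_i$. Let $W$ be the vector of coordinates outside $D$, which includes $X_t$.

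The vector $X_D$ is a function of $(X_t,J_t,X_i,J_i)$. The vector $W$ is a function of $X_0,\dots,X_{i-1}$ and the $J_u$ with $u\ne t,i$. Thus $X_D$ and $W$ are conditionally independent given $X_t$. Given $X_t=b$, the vector $X_D$ has an explicit law $\lambda_b$ with at most $QM^2$ atoms.

For $X_D=y$, write $\prod_lF_l=\psi_y(W)\chi(W)$, where $\psi_y$ collects the factors that involve a coordinate in $D$. For $b\in\mathcal X_t$ define
$$\langle\psi,\psi'\rangle_b=\mathbb E_{\nu_i}\big[\mathbf 1\{X_t=b\}\,\psi(W)\psi'(W)\big].$$
All the $\psi_y$ and $\chi$ have norm at most $1$.

Once $y$ is fixed, each factor of $\psi_y$ has lost at least one argument. Therefore $\langle\psi_y,\psi_{y'}\rangle_b$ is the expectation of a product of at most $2L+1$ functions bounded by one, each depending on at most $d-1$ of the pairs $(X_u,J_u)$ with $u<i$. By induction we can compute it within $1/M$.

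For each $b$, apply Lemma 9 to $\lambda_b$, obtaining atoms $y_{b,1},\dots,y_{b,M}$. Replace $D_t$ by $D$, set $\mathcal T_t(b,l)=y_{b,l}$, discard $D_i$ and $\mathcal T_i$, and keep the other tables. This defines $\nu_{i-1}$. The law of $W$ is unchanged, so
$$\mathbb E_{\nu_{i-1}}\prod_lF_l-\mathbb E_{\nu_i}\prod_lF_l=\sum_{b\in\mathcal X_t}\Big\langle\frac1M\sum_{l=1}^M\psi_{y_{b,l}}-\sum_y\lambda_b(y)\psi_y,\ \chi\Big\rangle_b .$$
By Cauchy–Schwarz, this has modulus at most $5Q/\sqrt M\le\xi/p$.

The final law $\nu_0$ is uniform on a list of $M$ configurations. We return the average of $\prod_lF_l$ over that list, and the total error is at most $\xi$.

There are at most $pQ(QM^2)^2$ recursive calls. Each has arity $d-1$, at most $p$ coordinates, at most $QM$ values per coordinate, at most $2L+1$ factors, and accuracy $1/M$. All other work is polynomial for fixed $d$. The time bound follows by induction. ∎

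### 5.2 Computing the coefficients

Write $\log Z(z)=\sum_{j\ge1}a_jz^j$ near $z=0$.

**Lemma 11.** Fix $r$ and an integer $B\ge1$. Consider a discrete model in which the numbers $b_e=\max|h_e|$ satisfy $\sum_{e\ni v}b_e\le B$ for every $v$. For $\xi\in(0,1/2]$, the coefficient $a_j$ can be computed deterministically within additive error $\xi$ in time $\big(2^j(n+m)N/\xi\big)^{O_{r,B}(1)}$.

*Proof.* Discard the edges with $b_e=0$. We first unfold the recursion (8), and then apply Theorem 10 to each term.

A *shape* is a finite rooted tree whose nodes, called *blocks*, carry patterns. The children of a block with a pattern of length $\ell$ have distinct labels in $\{1,\dots,r\ell\}$. The *size* of a shape is the sum of the lengths of its patterns.

A block of length $\ell$ can be encoded with $\ell$ bits for its length in unary, $(r+1)\ell$ bits for its pattern, and $r\ell$ bits for the labels of its children. Concatenating these codes in depth-first order determines the shape. So there are at most $4^{(r+1)j}$ shapes of size $j$, and they can be listed in time $2^{O(rj)}$.

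A *filling* of a shape at a vertex $v$ assigns an edge to each position of each pattern, subject to the following conditions. In (F2) and (F3), $u_1,u_2,\dots$ is the vertex sequence of the parent block.

- (F1) The edges of the root block fit its pattern at $v$, and contain no vertex smaller than $v$.
- (F2) The edges of a child with label $s$ fit its pattern at $u_s$.
- (F3) The edges of a child with label $s$, and those of all its descendants, avoid $u_1,\dots,u_{s-1}$.

In (7), list each polymer from its smallest vertex, using Lemma 5. Then apply (8) repeatedly with the vertex sequences of these lists, listing each new polymer $\gamma'$ from $u_s$. Every polymer carries a positive power of $z$, so finitely many applications determine the coefficient of $z^j$. The result is
$$ja_j=\sum_{v\in V}\ \sum_{S\text{ of size }j}(-1)^{\#S-1}\,\ell(S)\,\Sigma(v,S),\qquad\Sigma(v,S)=\sum_{\text{fillings of }S\text{ at }v}\ \prod_{\text{blocks }\beta}w(\gamma_\beta). \tag{12}$$
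Here $\#S$ is the number of blocks, $\ell(S)\le j$ is the length of the root pattern, and $\gamma_\beta$ is the polymer that fills $\beta$.

Fix $v$ and $S$. Number the positions $1,\dots,j$, with parent blocks before their children and with the positions of each block in their given order. Let $\beta(i)$ be the block of position $i$.

Condition (L1) requires the edge $e_i$ to contain a certain vertex, which we call its *anchor*. The anchor is either $v$ or a specified entry of a specified earlier edge. Every other requirement on a filling is a conjunction of conditions on at most two of the edges $e_1,\dots,e_j$.

Choose $e_1,\dots,e_j$ at random, in order, from $E\cup\{\bot\}$. If the anchor of position $i$ is $u$, take each edge $e\ni u$ with probability $b_e/B$, and take $\bot$ with the remaining probability. If the edge that should supply the anchor is $\bot$, take $\bot$. Independently, draw one configuration $x^\beta\sim\pi$ for each block. These at most $j(n+1)$ variables have a forest law, with at most $\max\{m+1,N\}$ values each.

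Consider two families of factors. The first consists of at most $j^2$ indicators, each depending on one or two of the $e_i$. They enforce $e_i\ne\bot$ and all the requirements on a filling other than (L1). The second consists of the functions
$$F_{i,e}=\begin{cases}h_e\big(x_e^{\beta(i)}\big)/b_e&\text{if }e_i=e,\\ 1&\text{otherwise,}\end{cases}\qquad 1\le i\le j,\ e\in E .$$
Every factor takes values in $[-1,1]$ and depends on at most $r+1$ variables.

A given filling has probability $B^{-j}\prod_ib_{e_i}$. Conditionally on it, the product of all the factors has expectation $\prod_\beta w(\gamma_\beta)/\prod_ib_{e_i}$. On all other edge sequences of positive probability, the product is zero. Its expectation is therefore $B^{-j}\Sigma(v,S)$.

Use Theorem 10 to compute each of these expectations within $\xi/\big(n(4^{r+1}B)^j\big)$, and substitute into (12). The error in $a_j$ is at most $\xi$, and the running time is as claimed. ∎

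### 5.3 Interpolation

**Theorem 12.** Fix $r$, $B$ and $\omega>0$. Consider a discrete model with $\sum_{e\ni v}\max|h_e|\le B$ for all $v$, such that $Z$ has no zero within distance $\omega$ of $[0,1]$. For $\varepsilon\in(0,1/2]$, a deterministic algorithm computes $\log Z(1)$ within additive error $\varepsilon$ in time $\big((n+m)N/\varepsilon\big)^{O_{r,B,\omega}(1)}$.

*Proof.* We use Barvinok's interpolation [Bar16, Section 2.2], keeping track of errors in the coefficients.

There are $R>1$ and a polynomial $P$ with rational coefficients, both depending only on $\omega$, such that $P(0)=0$, $P(1)=1$, and $P$ maps the disc $|\zeta|\le R$ into the $\omega$-neighborhood of $[0,1]$. To see this, take a rational $c\in(0,1)$ and put $\Lambda=-\log(1-c)$. On the closed unit disc, $-\log(1-c\zeta)/\Lambda$ has real part in $[-(\log2)/\Lambda,1]$ and imaginary part of modulus at most $2/\Lambda$. Take $c$ close to $1$, and let $P$ be a long Taylor truncation of $-\log(1-c\zeta)$ divided by its value at $1$. Continuity then provides $R$.

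The polynomial $Z(P(\zeta))$ has real coefficients and degree at most $m\deg P$. It equals $1$ at $0$ and has no zero in $|\zeta|\le R$. Factoring it shows that the coefficient of $\zeta^l$ in its logarithm has modulus at most $m(\deg P)R^{-l}$. Hence, for some $J=O_\omega(\log((m+1)/\varepsilon))$, the coefficients of degree at most $J$ sum to $\log Z(1)$ up to an error of $\varepsilon/2$.

Since $P(0)=0$, this sum equals $\sum_{j\le J}c_ja_j$, where $c_j$ is the sum of the coefficients of $P^j$ of degree at most $J$. Let $\|P\|\ge1$ be the sum of the moduli of the coefficients of $P$. Then $|c_j|\le\|P\|^j$. The algorithm has two steps.

1. For $j=1,\dots,J$, use Lemma 11 to compute $\tilde a_j$ with $|\tilde a_j-a_j|\le\varepsilon/(2J\|P\|^J)$.
2. Return $\sum_{j\le J}c_j\tilde a_j$.

The total error is at most $\varepsilon$. Both $2^J$ and $\|P\|^J$ are polynomial in $(m+1)/\varepsilon$, which gives the time bound. ∎

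## 6 From Discrete to Continuous

**Lemma 13.** Let $\Omega=\{0,1/N,\dots,(N-1)/N\}$ and $I_N=N^{-n}\sum_{x\in\Omega^V}f(x)$. If every $\log\Phi_e$ is $k$-Lipschitz, then $|\log I(f)-\log I_N|\le mk\sqrt r/N$.

*Proof.* Rounding every coordinate down to $\Omega$ moves $y_e$ by at most $\sqrt r/N$. So it changes $\log f$ by at most $mk\sqrt r/N$. Now integrate. ∎

**Proof of Theorem 1.** Take $N=\lceil8(m+1)kr/\varepsilon\rceil$, so that $|\log I(f)-\log I_N|\le\varepsilon/8$.

Let $\Lambda_v$ be the product of the one-variable potentials at $v$, and let $\pi_v$ be the probability measure on $\Omega$ proportional to $\Lambda_v$. For $|e|\ge2$, let $c_e$ be the minimum of $\Phi_e$ on $\Omega^e$, and put $h_e=\Phi_e/c_e-1$. This discrete model is admissible, its tables have at most $mN^r$ entries, and
$$I_N=Z(1)\prod_{|e|\ge2}c_e\ \prod_{v\in V}\Big(\frac1N\sum_{a\in\Omega}\Lambda_v(a)\Big).$$

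By (6) and Theorem 8, Theorem 12 applies with $B=\lceil2A\rceil$ and $\omega=\alpha/(2A)$. Both depend only on $r$ and $\delta$. Use it to compute $\log Z(1)$ within $\varepsilon/8$. Since $0\le\log Z(1)\le Am$, the Taylor series exponentiates this estimate within a factor $\exp(\pm\varepsilon/8)$ in polynomial time.

Multiplying by the explicit factors above gives $\tilde I$ with $|\log(\tilde I/I(f))|\le3\varepsilon/8$. Hence $|\tilde I/I(f)-1|\le\varepsilon$. The running time is $((n+m)k/\varepsilon)^{O_{r,\delta}(1)}$. ∎

If the values of the potentials on the grid are rationals of polynomial length, the bit complexity is also polynomial. The recursion in Theorem 10 has bounded depth, and each stage passes only tables of configurations to the next, so the lengths of the numbers do not accumulate.

## 7 Hardness

We first embed binary models into integrals.

**Lemma 14.** Let $\phi_e:\{0,1\}^e\to\mathbb Q_{>0}$ change by a factor of at most $\kappa_e$ in each coordinate. Suppose that $\prod_{e\ni v}\kappa_e\le K$ for all $v$. For each rational $\xi\in(0,1)$ there are explicit, continuously differentiable, piecewise polynomial potentials $\Phi_e$ with the following properties.

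- Each $\Phi_e$ lies between $\min\phi_e$ and $\max\phi_e$ and obeys the same bound $\kappa_e$.
- Each $\log\Phi_e$ is $(2K\sqrt r/\xi)$-Lipschitz.
- For $x$ uniform on $\{0,1\}^V$, we have $\big|\log I(f)-\log\mathbb E\prod_e\phi_e(x_e)\big|\le K\xi n$.

*Proof.* Let $W$ be the interval of length $\xi$ centered at $1/2$. Let $s$ equal $0$ to the left of $W$ and $1$ to the right. On $W$, let it be the rescaled cubic $3u^2-2u^3$. Define $\Phi_e(y)$ as the multilinear extension of $\phi_e$ at the point $(s(y_v))_{v\in e}$.

Convex combinations preserve the bound $\kappa_e$, which gives the first property. The second follows from $|\partial_v\Phi_e|\le(2/\xi)(\kappa_e-1)\Phi_e$.

For uniform $y$, put $x_v=\mathbf 1\{y_v>1/2\}$ and let $D$ be the number of coordinates in $W$. Then $D\sim\mathrm{Bin}(n,\xi)$ is independent of $x$, and
$$K^{-D}\le f(y)\Big/\prod_e\phi_e(x_e)\le K^D .$$
We have $\mathbb EK^D\le\exp(K\xi n)$, and Jensen's inequality gives $\mathbb EK^{-D}\ge K^{-\xi n}$. The third property follows. ∎

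**Proof of Theorem 2(a).** Choose a rational $\kappa'$ with $\Delta/(\Delta-2)<\kappa'\le\kappa$. Consider the Ising model with edge weight $\kappa'$ for unequal spins and $1$ for equal spins. It is antiferromagnetic and has non-uniqueness on the $\Delta$-regular tree. By Sly and Sun [SS14], its partition function on $\Delta$-regular graphs has no fully polynomial randomized approximation scheme unless NP = RP. Apply Lemma 14 with $K=(\kappa')^\Delta$ and $\xi=\varepsilon/(Kn)$. Then $k=O(n/\varepsilon)$, and a scheme for $I(f)$ would give one for this Ising model. ∎

**Proof of Theorem 2(b).** We reduce from the maximum cut problem. There is $c_0>0$ such that it is NP-hard to estimate the maximum cut of an $n_0$-vertex graph of maximum degree three within $c_0n_0$ [BK99, AK00].

*A block with two phases.* Choose $b$ with $1/\sigma_{r-1}<b<T/\rho_{r-1}$. Put $j=\lfloor r/2\rfloor$. With $H$ the binary entropy in natural units, let
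$$\Gamma_0(p)=\frac{2b}r\,\mathbb E\,|\mathrm{Bin}(r,p)-j|+H(p).$$
The forward second difference of $i\mapsto|i-j|$ is $2$ at $i=j-1$ and zero elsewhere. Hence
$$\Gamma_0''(p)=4b(r-1)\,\mathbb P\big(\mathrm{Bin}(r-2,p)=j-1\big)-\frac1{p(1-p)} .$$
At $p=j/r$ this equals $(b\sigma_{r-1}-1)/(p(1-p))>0$.

So $\Gamma_0$ is not concave, and some supporting line of its least concave majorant touches its graph at two points. In other words, for some $\lambda$ the function $\Gamma(p)=\Gamma_0(p)+\lambda p$ has more than one maximizer on $[0,1]$. Let $\Gamma^*$ be its maximum. Write its smallest and largest maximizers as $\bar p-a$ and $\bar p+a$, with $a>0$.

*Coupling the blocks.* Let $G_0$ be a graph of maximum degree three, with $n_0$ vertices, $m_0$ edges and maximum cut $\mathrm{MC}$. For $\gamma>0$ define
$$\mathrm{OPT}=\max_{p\in[0,1]^{n_0}}\Big\{\sum_i\Gamma(p_i)-\gamma\sum_{ii'\in E(G_0)}(p_i-\bar p)(p_{i'}-\bar p)\Big\}.$$
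Put $\zeta=a^2c_0/3$. We claim that for all sufficiently small $\gamma$, independently of $G_0$,
$$0\le\mathrm{OPT}-n_0\Gamma^*-\gamma a^2(2\,\mathrm{MC}-m_0)\le3\gamma\zeta n_0. \tag{13}$$
For the lower bound, take $p_i=\bar p\pm a$ according to a maximum cut.

For the upper bound, let $d_i$ be the distance from $p_i$ to $[\bar p-a,\bar p+a]$. Projecting every $p_i$ onto this interval changes the coupling term by at most $3\gamma\sum_id_i$. After projection, that term is at most $\gamma a^2(2\,\mathrm{MC}-m_0)$, since a multilinear function on a box is maximized at a corner.

It remains to check that $\Gamma(p_i)+3\gamma d_i\le\Gamma^*+3\gamma\zeta$. This is clear when $d_i<\zeta$. On the compact set where $d_i\ge\zeta$, the function $\Gamma$ is bounded away from $\Gamma^*$, so the inequality holds for small $\gamma$. This proves (13). Fix such a $\gamma$ that also satisfies $b\rho_{r-1}+3\gamma/2<T$.

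*The instance.* Replace each vertex $i$ of $G_0$ by a set $V_i$ of $q$ binary variables, so that $n=qn_0$. Use the following potentials:

- $\exp(\lambda x_v)$ at each variable;
- $\exp\big(\beta\,|\sum_{v\in e}x_v-j|\big)$ on each $r$-subset $e$ of each $V_i$, where $\beta=2b/\binom{q-1}{r-1}$;
- $\exp\big(-\frac\gamma q(x_u-\bar p)(x_v-\bar p)\big)$ for each edge $ii'$ of $G_0$ and all $u\in V_i$, $v\in V_{i'}$.

Since $t_e\le\frac12\log\kappa_e$, we have $\sum_{e\ni v}\theta_e\le b\rho_{r-1}+3\gamma/2<T$.

Let $Z_0$ be the total weight of all binary configurations. Group them by the fraction $p_i$ of ones in each $V_i$. There are $(q+1)^{n_0}$ groups, and $V_i$ has $\exp(qH(p_i)+O(\log q))$ assignments with fraction $p_i$.

We have $\beta\binom qr=2bq/r$. Sampling $r$ variables with or without replacement differs by $O_r(1/q)$ in total variation. So the $r$-subsets of $V_i$ contribute $\frac{2bq}r\,\mathbb E|\mathrm{Bin}(r,p_i)-j|+O(1)$ to the logarithm of the weight. By uniform continuity of $\Gamma$,
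$$\log Z_0=q\cdot\mathrm{OPT}+o(1)\,n\qquad\text{as }q\to\infty,$$
uniformly in $G_0$.

Put $c=\gamma a^2c_0/4$, and fix $q$ so that this error is at most $cn$. The degree is now a constant, and only finitely many table entries occur. Replace them by rationals so close that $\log Z_0$ moves by at most $cn$ and the strict bound by $T$ persists. Apply Lemma 14 with a constant $\xi$ such that $K\xi\le c$. Then $k$ is a constant too.

An estimate of $\log I(f)$ within $cn$, after adding $n\log2$, determines $q\cdot\mathrm{OPT}$ within $4cn=\gamma a^2c_0n$. By (13), it determines $2q\gamma a^2\,\mathrm{MC}$ within $2\gamma a^2c_0n$. Hence it determines $\mathrm{MC}$ within $c_0n_0$, which is NP-hard. ∎
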